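# A Short Proof of the Bias and Variance Formulas for Hybrid Statistical Estimation of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Biondi, Kawamoto, Legay and Traonouez estimates the mutual information of a probabilistic system by analyzing some components exactly and sampling the others. Its main theorems give the mean and the variance of the estimate up to a second-order remainder. We give a short, self-contained proof of both, including their versions for a known prior and for abstraction-then-sampling. The proof expands the single function $q\ln q$, squares the result, and takes expectations. It needs no covariance calculation, no multivariate Taylor formula and no tail inequality. The remainder is bounded for all sample sizes, uniformly over all decompositions of the system.

**Keywords:** Mutual information; Bias; Variance; Hybrid method; Delta method; Quantitative information flow

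## 1. Introduction

The leakage of a probabilistic program is often measured by the mutual information between its secret and its output. Biondi et al. [BKLT18] estimate this quantity by splitting the program into components. Some components are analyzed exactly, the others are run repeatedly, and the results are added into one joint distribution. The bias correction, the confidence interval and the choice of sample sizes all rest on two formulas, for the mean and for the variance of the estimate.

A proof of these formulas meets two obstacles:

1. the estimate combines three dependent entropies, each built from dependent counts that come from different sampling techniques, and
2. the remainder must have order $n^{-2}$, although absolute third moments have order $n^{-3/2}$ and the derivatives of the entropy are unbounded near an empty cell.

We avoid the first by summing over individual runs, which are independent, instead of over counts. We avoid the second by using a one-variable expansion that holds on all of $[0,1]$ and keeps its cubic term. The square of that expansion then yields the variance with no further estimate.

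### 1.1. Contributions

- We prove the mean and variance formulas of [BKLT18], for each of its sampling techniques, by one argument. It uses only Taylor's theorem in one variable and the product rule for expectations of independent variables.
- We bound the remainders, whose order is stated in [BKLT18] without an estimate. The constants depend only on the joint distribution of the whole system.
- We correct the units. The bias formulas hold as printed for natural logarithms, and need a factor $\log_2 e$ for the binary logarithms used in [BKLT18].

Section 2 fixes the model and Section 3 states a general theorem. Sections 4 and 5 obtain the formulas from it by substitution, and Section 6 treats sample sizes. Section 7 compares the proof with earlier arguments and Section 8 concludes. Appendix A contains the complete proof of the general theorem.

### 1.2. Related Work

For a single sample, expansions of the moments of the empirical entropy go back to Miller [Mil55], Basharin [Bas59] and Harris [Har75]. Mutual information was treated by Moddemeijer [Mod89] and Brillinger [Bri04], and Chatzikokolakis et al. [CCG10] applied such expansions to information leakage. Recently Bâ [Ba26] deduced the single-sample bias from Miller's formula, and Marinescu [Mar26] studied the second-order term through the Hessian of mutual information. The hybrid formulas were announced in [KBL16] and derived in [BKLT18]. We know of no other derivation of them.

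Our argument is a form of the classical delta method for moments [Cra46, Leh99]. Keeping the cubic term, and obtaining the variance from the square of the statistic, are both ideas from that method. For one real sample mean, Lehmann [Leh99] assumes bounded fourth derivatives, and Khan [Kha04] treats continuous functions under a growth condition. Withers and Nadarajah [WN10] give formal expansions for several samples.

Neither lemma in Appendix A is new. The first is the usual moment count for independent sums. The second is a non-explicit version of known polynomial bounds for $q\ln q$; see Harremoës and Matúš [HM20, Appendix A]. What we add is the reduction of all the hybrid formulas to these two facts.

## 2. Background

### 2.1. Information Measures

Let $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, with joint distribution $P$ and marginals $P_X$ and $P_Y$. Denote the supports of these three distributions by $\mathcal D$, $\mathcal X^+$ and $\mathcal Y^+$. For a matrix $R$ and an event $A\subseteq\mathcal X\times\mathcal Y$, put $R(A)=\sum_{(x,y)\in A}R[x,y]$. Mean and variance are written $\mathbb E$ and $\mathbb V$.

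Let $f(q)=q\ln q$, with $f(0)=0$. The mutual information is

$$
I(X;Y)=\sum_{(x,y)\in\mathcal D}f(P[x,y])-\sum_{x\in\mathcal X^+}f(P_X[x])-\sum_{y\in\mathcal Y^+}f(P_Y[y]).\tag{1}
$$

The Shannon entropy is $H(X)=-\sum_{x\in\mathcal X^+}f(P_X[x])$, and the conditional entropy is $H(X|Y)=H(X)-I(X;Y)$.

### 2.2. The Hybrid Estimator

A decomposition of the system gives

$$
P=Q+\sum_{i\in\mathcal I}\theta_iD_i .
$$

The known nonnegative matrix $Q$ collects the exactly analyzed components. A sampled component $S_i$ has a known probability $\theta_i>0$ and a joint distribution $D_i$, with marginals $D_{Xi}$ and $D_{Yi}$. In particular $\sum_i\theta_i\le1$. We assume that the finite set $\mathcal I$ is nonempty, since otherwise the estimate is exact.

Each $S_i$ is run a fixed number $n_i\ge1$ of times, and all runs are independent. There are two ways to estimate $D_i$.

- *Standard sampling.* $\hat D_i[x,y]$ is the fraction of the runs of $S_i$ with input $x$ and output $y$.
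- *Abstraction-then-sampling.* This applies when $D_i[x,y]=\pi_i[x]D_{Yi}[y]$ for a known distribution $\pi_i$. Then $\hat D_i[x,y]$ is $\pi_i[x]$ times the fraction of the runs of $S_i$ with output $y$.

The matrix $\hat P=Q+\sum_i\theta_i\hat D_i$ is a probability distribution, and almost surely it vanishes outside $\mathcal D$. The estimates $\hat I$ and $\hat H$ are therefore obtained by replacing $P$ with $\hat P$ in Section 2.1, keeping the same ranges of summation.

We measure remainders by the largest weight of a single run,

$$
\varepsilon=\max_{i\in\mathcal I}\frac{\theta_i}{n_i}.
$$

Since $\varepsilon^2\le\sum_in_i^{-2}$, a remainder $O(\varepsilon^2)$ implies the remainder $\sum_iO(n_i^{-2})$ of [BKLT18], abbreviated there to $O(n_i^{-2})$.

## 3. Overview of the Proof

We regard one run of $S_i$ as returning a random probability distribution $Z_i$ with mean $D_i$. If $(X_i,Y_i)$ has distribution $D_i$, the two sampling techniques correspond respectively to

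$$
Z_i[x,y]=\mathbf 1\{X_i=x,\ Y_i=y\}
\qquad\text{and}\qquad
Z_i[x,y]=\pi_i[x]\,\mathbf 1\{Y_i=y\}.
$$

In both cases $\hat D_i$ is the average of $n_i$ independent copies of $Z_i$. The following theorem uses nothing else about the sampling.

**Theorem 3.1 (Mean and variance of a signed entropy sum).** *Let $\mathcal A$ be a finite list of events with $P(A)>0$, each carrying a sign $s_A=\pm1$. Put*

$$
F(R)=\sum_{A\in\mathcal A}s_Af(R(A)),\qquad 
\ell(R)=\sum_{A\in\mathcal A}s_A\bigl(1+\ln P(A)\bigr)R(A).
$$

*Then, for all sample sizes,*

$$
\mathbb E[F(\hat P)]=F(P)+\sum_{i\in\mathcal I}\frac{\theta_i^2}{2n_i}\sum_{A\in\mathcal A}s_A\frac{\mathbb V[Z_i(A)]}{P(A)}+O(\varepsilon^2),\tag{2}
$$

$$
\mathbb V[F(\hat P)]=\sum_{i\in\mathcal I}\frac{\theta_i^2}{n_i}\,\mathbb V[\ell(Z_i)]+O(\varepsilon^2).\tag{3}
$$

*The implied constants depend only on the list of numbers $P(A)$.*

*Proof sketch.* Expand $F(\hat P)-F(P)$ in the error $\hat P-P$. Cubic terms and fourth-order remainders have mean $O(\varepsilon^2)$. So the bias comes from the quadratic term, and the variance from the square of the linear term. The full proof is in Appendix A. ∎

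For mutual information, let $\mathcal A$ list the cells of positive probability with sign $+1$, and the rows and columns of positive probability with sign $-1$. By (1), $F(P)=I(X;Y)$ and $F(\hat P)=\hat I(X;Y)$. Each point of $\mathcal D$ lies in one cell, one row and one column, and $Z_i$ vanishes outside $\mathcal D$. Hence

$$
\ell(Z_i)=-\sum_{(x,y)\in\mathcal D}Z_i[x,y]\,g(x,y),
\qquad\text{where}\quad
g(x,y)=1+\ln\frac{P_X[x]P_Y[y]}{P[x,y]}.\tag{4}
$$

Table 1 shows where the results of [BKLT18] are recovered.

| Setting | In [BKLT18] | Here |
|---|---|---|
| Mutual information | Theorems 4.1, 4.2 | Theorems 4.1, 4.2 |
| Shannon entropy | Propositions 4.3, 4.4 | Proposition 4.3 |
| Known prior, conditional entropy | Propositions 5.2–5.5 | Proposition 5.1 |
| Abstraction-then-sampling | Theorems 5.6, 5.7 | Theorems 5.2, 5.3 |

*Table 1. Correspondence of results.*

## 4. Mean and Variance under Standard Sampling

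In this section every $S_i$ is sampled in the standard way.

### 4.1. The Bias of the Estimate

Define

$$
\varphi_{ixy}=\frac{D_i[x,y]-D_i[x,y]^2}{P[x,y]},\quad
\varphi_{ix}=\frac{D_{Xi}[x]-D_{Xi}[x]^2}{P_X[x]},\quad
\varphi_{iy}=\frac{D_{Yi}[y]-D_{Yi}[y]^2}{P_Y[y]}.
$$

**Theorem 4.1 (Mean of the hybrid estimate).** *With*

$$
b_i=\sum_{(x,y)\in\mathcal D}\varphi_{ixy}-\sum_{x\in\mathcal X^+}\varphi_{ix}-\sum_{y\in\mathcal Y^+}\varphi_{iy},
$$

*we have*

$$
\mathbb E[\hat I(X;Y)]=I(X;Y)+\sum_{i\in\mathcal I}\frac{\theta_i^2}{2n_i}\,b_i+O(\varepsilon^2).
$$

*Proof.* $Z_i(A)$ is an indicator with mean $D_i(A)$, so its variance is $D_i(A)-D_i(A)^2$. Substitute this in (2). ∎

### 4.2. The Accuracy of the Estimate

**Theorem 4.2 (Variance of the hybrid estimate).** *With $g$ as in (4) and*

$$
\sigma_i^2=\sum_{(x,y)\in\mathcal D}D_i[x,y]\,g(x,y)^2-\Bigl(\sum_{(x,y)\in\mathcal D}D_i[x,y]\,g(x,y)\Bigr)^2,
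$$

*we have*

$$
\mathbb V[\hat I(X;Y)]=\sum_{i\in\mathcal I}\frac{\theta_i^2}{n_i}\,\sigma_i^2+O(\varepsilon^2).
$$

*Proof.* By (4), $\ell(Z_i)=-g(X_i,Y_i)$, whose variance is $\sigma_i^2$. Substitute this in (3). ∎

**Remark (Units).** Passing to bits multiplies each estimate by $\log_2e$. All the variance formulas keep their form with $\log_2$ in place of $\ln$, because the additive constant $1$ does not affect a variance. The bias terms acquire the factor $\log_2e$, which is missing in [BKLT18]. For example, let $X=Y$ be a fair bit and sample the whole system $n$ times. Then $b_1=-1$, so the leading bias in bits is $-(\log_2e)/(2n)$ rather than $-1/(2n)$.

### 4.3. Application to Shannon Entropy

**Proposition 4.3 (Mean and variance of the entropy estimate).** *We have*

$$
\mathbb E[\hat H(X)]=H(X)-\sum_{i\in\mathcal I}\frac{\theta_i^2}{2n_i}\sum_{x\in\mathcal X^+}\varphi_{ix}+O(\varepsilon^2),
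$$

$$
\mathbb V[\hat H(X)]=\sum_{i\in\mathcal I}\frac{\theta_i^2}{n_i}\,\mathbb V\bigl[1+\ln P_X[X_i]\bigr]+O(\varepsilon^2).
$$

*Proof.* Apply Theorem 3.1 to the rows alone, each with sign $-1$. ∎

## 5. Mean and Variance Using Prior Knowledge

Knowledge about the system changes only the distribution of $Z_i$, so Theorem 3.1 applies as it stands.

### 5.1. Known Prior Distributions

Here the sampled components are indexed by pairs $(i,x)$. The component $S_{ix}$ has probability $\theta_{ix}$ and fixed input $x$, and its output $Y_{ix}$ has distribution $D_i[\,\cdot\,|x]$. It is run $n_i\lambda_i[x]$ times, where $\lambda_i$ is a distribution chosen by the analyst. Pairs with $\theta_{ix}=0$ are omitted. Thus $\varepsilon=\max_{i,x}\theta_{ix}/(n_i\lambda_i[x])$. Put

$$
M_{ixy}=\frac{\theta_{ix}^2}{\lambda_i[x]}\,D_i[y|x]\bigl(1-D_i[y|x]\bigr).
$$

**Proposition 5.1 (Mean and variance for a known prior).** *We have*

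$$
\mathbb E[\hat I(X;Y)]=I(X;Y)+\sum_{i}\frac1{2n_i}\sum_{(x,y)\in\mathcal D}\Bigl(\frac{M_{ixy}}{P[x,y]}-\frac{M_{ixy}}{P_Y[y]}\Bigr)+O(\varepsilon^2),
$$

$$
\mathbb V[\hat I(X;Y)]=\sum_{i,x}\frac{\theta_{ix}^2}{n_i\lambda_i[x]}\,\mathbb V\Bigl[\ln\frac{P_Y[Y_{ix}]}{P[x,Y_{ix}]}\Bigr]+O(\varepsilon^2).
$$

*The estimate $\hat H(X|Y)$ has mean $H(X)-\mathbb E[\hat I(X;Y)]$ and variance $\mathbb V[\hat I(X;Y)]$.*

*Proof.* Apply Theorems 4.1 and 4.2 to the components $S_{ix}$. In a run of $S_{ix}$ the row indicators are constant. The indicators of the cell $(x,y)$ and of the column $y$ coincide, and have variance $D_i[y|x](1-D_i[y|x])$. The summand $1+\ln P_X[x]$ of $g$ is constant and drops out of the variance. Finally $\hat P_X=P_X$, so $\hat H(X|Y)=H(X)-\hat I(X;Y)$. ∎

### 5.2. Abstraction-Then-Sampling

Suppose that abstraction-then-sampling is used for $i\in\mathcal I^\star\subseteq\mathcal I$, and standard sampling for the other components. For $i\in\mathcal I^\star$ put

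$$
\psi_{ixy}=\frac{D_i[x,y]\pi_i[x]-D_i[x,y]^2}{P[x,y]},\qquad
\gamma_{iy}=\ln P_Y[y]-\sum_x\pi_i[x]\ln P[x,y].
$$

In expressions involving $\gamma_{iy}$, the variables $x$ and $y$ range over the supports of $\pi_i$ and $D_{Yi}$. All the logarithms are then finite.

**Theorem 5.2 (Mean under abstraction-then-sampling).** *Theorem 4.1 holds with $b_i$ replaced, for each $i\in\mathcal I^\star$, by*

$$
\sum_{(x,y)\in\mathcal D}\psi_{ixy}-\sum_{y\in\mathcal Y^+}\varphi_{iy}.
$$

*Proof.* Let $i\in\mathcal I^\star$. The mass that $Z_i$ gives to row $x$ is the constant $\pi_i[x]$. Its mass on column $y$ is $\mathbf 1\{Y_i=y\}$, as before. Its mass on the cell $(x,y)$ has variance

$$
\pi_i[x]^2\bigl(D_{Yi}[y]-D_{Yi}[y]^2\bigr)=D_i[x,y]\pi_i[x]-D_i[x,y]^2 .
$$

Substitute in (2). ∎

**Theorem 5.3 (Variance under abstraction-then-sampling).** *Theorem 4.2 holds with $\sigma_i^2$ replaced, for each $i\in\mathcal I^\star$, by*

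$$
\sum_yD_{Yi}[y]\,\gamma_{iy}^2-\Bigl(\sum_yD_{Yi}[y]\,\gamma_{iy}\Bigr)^2 .
$$

*Proof.* Let $i\in\mathcal I^\star$. By (4), $-\ell(Z_i)=\sum_x\pi_i[x]\,g(x,Y_i)$. This is $\gamma_{iY_i}$ plus the constant $1+\sum_x\pi_i[x]\ln P_X[x]$. Substitute in (3). ∎

## 6. Optimization of Sample Sizes

Each leading variance term above has the form $\sum_iv_i/n_i$, with one summand per sampled component. (In Section 5.1 the index runs over all pairs $(i,x)$.) For positive $v_i$ and positive real $n_i$ with sum $n$, the Cauchy–Schwarz inequality gives

$$
\sum_i\frac{v_i}{n_i}\ \ge\ \frac1n\Bigl(\sum_i\sqrt{v_i}\Bigr)^2,
$$

with equality when $n_i=n\sqrt{v_i}\big/\sum_j\sqrt{v_j}$. This is the allocation rule of [BKLT18, Section 6], known in survey sampling as Neyman allocation [Ney34].

## 7. Comparison with Earlier Arguments

The derivation in [BKLT18, Appendix A] treats the three entropies separately, using multivariate Taylor expansions in the counts. The mean takes three propositions. The variance takes five lemmas on covariances of counts, followed by three variances and three covariances of entropies, which must then be recombined. Here the entropies are added *before* anything is squared, so none of these quantities arises. The variance costs one more line than the mean, namely (7) below.

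One could also start from the textbook theorem in [Leh99], but $q\ln q$ violates its hypothesis of bounded derivatives. The usual repair is to restrict to a neighborhood of $P$ and bound the probability of leaving it. One must also extend the theorem to several vector-valued samples of unequal sizes, and then contract the gradient and Hessian of mutual information with their covariance matrices.

These steps are absent here. Lemma A.2 holds even at an empty cell, so nothing is truncated. Lemma A.1 depends only on the weights of the runs, so unequal samples need no separate treatment. The quadratic term is already a signed sum of squares, so its mean involves only variances of scalars.

## 8. Conclusions and Future Work

The mean and variance formulas of the hybrid method follow from one scalar expansion and its square. The proof allows zero entries in $P$, a vanishing leading variance, and arbitrary ratios between sample sizes. Like the original theorems, it takes the sample sizes to be fixed in advance. Sizes chosen from the same runs that enter the estimate would need a further argument.

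## Appendix A. Proof of Theorem 3.1

Index the runs of all components by $t$. If run $t$ belongs to $S_i$ and returns $Z^{(t)}$, put $w_t=\theta_i/n_i$ and $\xi_t=w_t(Z^{(t)}-D_i)$. Then

$$
\Delta:=\hat P-P=\sum_t\xi_t .
$$

The $\xi_t$ are independent and have mean zero. Moreover $|\xi_t(A)|\le w_t\le\varepsilon$ for every event $A$, and $\sum_tw_t\le1$. Variances of independent terms add, so every real linear function $h$ satisfies

$$
\mathbb E[h(\Delta)]=0,\qquad 
\mathbb E[h(\Delta)^2]=\sum_{i\in\mathcal I}\frac{\theta_i^2}{n_i}\,\mathbb V[h(Z_i)].\tag{5}
$$

**Lemma A.1 (Products of errors).** *For any events $A,B,C$,*

$$
\mathbb E[\Delta(A)^2]\le\varepsilon,\qquad
\bigl|\mathbb E[\Delta(A)\Delta(B)\Delta(C)]\bigr|\le\varepsilon^2,\qquad
\mathbb E[\Delta(A)^4]\le3\varepsilon^2 .
$$

*Proof.* Multiply out the sums over $t$. A term in which some run occurs exactly once has mean zero. With two or three factors, the remaining terms have all indices equal. With four factors, their indices form two equal pairs, possibly coinciding, in one of three ways. The three quantities are therefore at most $\sum_tw_t^2$, $\sum_tw_t^3$ and $3(\sum_tw_t^2)^2$. Finally $\sum_tw_t^k\le\varepsilon^{k-1}$. ∎

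**Lemma A.2 (Expansion on the whole interval).** *Fix $p\in(0,1]$. Uniformly for $d\in[-p,1-p]$,*

$$
f(p+d)-f(p)=(1+\ln p)\,d+\frac{d^2}{2p}-\frac{d^3}{6p^2}+O(d^4).
$$

*Proof.* Subtract the cubic polynomial from the left side and divide by $d^4$. The quotient is continuous at every $d\ne0$, including $d=-p$. By Taylor's theorem it has a finite limit at $d=0$. It is therefore bounded on the compact interval. ∎

**Proof of Theorem 3.1.** Put $G=F(\hat P)-F(P)$ and $\delta=\max_{A\in\mathcal A}|\Delta(A)|\le1$. Apply Lemma A.2 with $p=P(A)$ and $d=\Delta(A)$, and sum with the signs $s_A$. This gives

$$
G=G_1+G_2+G_3+O(\delta^4),\tag{6}
$$

where

$$
G_1=\ell(\Delta),\qquad 
G_2=\sum_{A\in\mathcal A}\frac{s_A\,\Delta(A)^2}{2P(A)},\qquad 
G_3=-\sum_{A\in\mathcal A}\frac{s_A\,\Delta(A)^3}{6P(A)^2}.
$$

Since $G_k=O(\delta^k)$ and $\delta\le1$, squaring gives

$$
G^2=G_1^2+2G_1G_2+O(\delta^4).\tag{7}
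$$

The constants in (6) and (7) are deterministic and depend only on the numbers $P(A)$.

Both $G_3$ and $G_1G_2$ are homogeneous cubic polynomials in the $\Delta(A)$, and $\delta^4\le\sum_{A\in\mathcal A}\Delta(A)^4$. By Lemma A.1, each of $G_3$, $G_1G_2$ and $\delta^4$ has mean $O(\varepsilon^2)$. Also $\mathbb E[G_1]=0$. Hence

$$
\mathbb E[G]=\mathbb E[G_2]+O(\varepsilon^2),\qquad 
\mathbb E[G^2]=\mathbb E[G_1^2]+O(\varepsilon^2).
$$

The first equation is (2), by (5) with $h(R)=R(A)$. Together with Lemma A.1 it also shows that $\mathbb E[G]=O(\varepsilon)$. Therefore

$$
\mathbb V[F(\hat P)]=\mathbb E[G^2]-\mathbb E[G]^2=\mathbb E[\ell(\Delta)^2]+O(\varepsilon^2),
$$

which is (3), by (5) with $h=\ell$. ∎
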